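\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prob}{Problem}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\F}{\mathrm{F}}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\large\bf Short Convergence Proof for a Fixed Point Algorithm\\
in Nonnegative Matrix Factorization}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:}
Iiduka and Nishino proposed a Krasnosel'ski\u\i-Mann algorithm for nonnegative matrix factorization (NMF) and proved that its accumulation points solve the associated variational inequality. Their theorem imposes conditions on the parameters and assumes that the mappings generated by the algorithm eventually have common fixed points. We give a short proof based on a single elementary lemma, which says that the decrease of the objective function during a step bounds the violation of the optimality conditions at both ends of that step. The proof uses no fixed point theory or convex analysis, and it shows that the assumption on common fixed points can be deleted.\par}

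\section{Introduction}\label{sec:1}
Given a data matrix $V\in\mathbb{R}_+^{M\times N}$ and an integer $1\le R<\min\{M,N\}$, nonnegative matrix factorization (NMF) \cite{lee1999,paat1994} is the problem
\begin{align}\label{nmf}
\text{minimize } f(W,H):=\frac12\|V-WH\|_\F^2
\text{ over } C:=\mathbb{R}_+^{M\times R}\times\mathbb{R}_+^{R\times N}.
\end{align}
As $f$ is not convex, the usual goal is a stationary point, that is, a solution of the variational inequality for $\nabla f$ over $C$.

The algorithm of Iiduka and Nishino \cite{IN} alternates relaxed projected gradient steps in $H$ and $W$. Their main result \cite[Theorem 3.1]{IN} states that all its accumulation points are stationary, under Assumptions \ref{assum:fix} and \ref{assum:par} below. Their proof, the only one known to us, has four stages. The Baillon-Haddad theorem shows that the projected gradient mappings are nonexpansive \cite[Propositions 2.1 and 2.2]{IN}. Monotonicity of the distance to a common fixed point shows that the iterates are bounded and that their successive differences vanish \cite[Lemma 3.1]{IN}. Firm nonexpansivity of the projection gives two asymptotic inequalities \cite[Lemma 3.2]{IN}. These are then transferred to an accumulation point \cite[Lemma 3.3]{IN}.

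We replace all four stages by one inequality and a telescoping sum. The negative part discarded by the projection serves as a Lagrange multiplier. Expanding a square shows that, with this multiplier, the optimality conditions for the updated factor hold up to the decrease in $f$, both before and after the update. An iterate $(W_n,H_n)$ is the end of a step in $W$ and the start of a step in $H$, so the conditions for both factors are obtained at the same point. Assumption \ref{assum:fix} is never used.

Deducing stationarity from the decrease of the objective function is classical \cite[Section 2.3]{bert1999}, and it underlies the theory of block descent methods \cite{bolte2014,bon2011,bon2015,xu2014}. Using the step before an iterate for one block and the step after it for the other is familiar from exact two-block minimization; see Grippo and Sciandrone \cite{grippo2000}. Our measure of optimality is a form of the approximate Karush-Kuhn-Tucker conditions \cite{and2011}. The contribution here is the two-ended estimate (Lemma \ref{lem:1}) and the resulting proof. Unlike the usual block descent argument, this proof needs neither an upper bound on the step sizes nor a comparison between the limits of neighboring iterates.

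Section \ref{sec:2} fixes the notation and the problem. Section \ref{sec:3} states the algorithm and the theorem, compares the argument with earlier ones, and gives the proof. Section \ref{sec:4} illustrates the hypotheses with two examples, and Section \ref{sec:5} closes with a remaining question.

\section{Mathematical preliminaries}\label{sec:2}
\subsection{Notation and definitions}
For matrices of equal size, put $Y\bullet Z:=\sum_{i,j}Y_{ij}Z_{ij}$ and $\|Z\|_\F^2:=Z\bullet Z$. For pairs, put $\langle(W,H),(W',H')\rangle:=W\bullet W'+H\bullet H'$, with induced norm $\|\cdot\|$. We write $O$ for the zero matrix, $I$ for the identity matrix, and $Z\ge O$ if all entries of $Z$ are nonnegative. The projection of $Z$ onto the nonnegative matrices is its entrywise positive part $[Z]_+$. Checking one entry at a time gives
\begin{align}\label{parts}
Z=[Z]_+-[-Z]_+,\qquad [Z]_+\bullet[-Z]_+=0.
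\end{align}
For any matrix $A$, the eigenvalues of $A^\top A$ lie in $[0,\|A^\top A\|_\F]$, and $\|A^\top A\|_\F=\|AA^\top\|_\F$.

\subsection{Nonmonotone variational inequality in NMF}
The function $f$ in \eqref{nmf} has the continuous gradient
\[
\nabla f(W,H)=\left((WH-V)H^\top,\;W^\top(WH-V)\right).
\]

\begin{prob}\label{prob:1}
Find a point of
\[
\mathrm{VI}(C,\nabla f):=\left\{X^\star\in C\colon
\langle X-X^\star,\nabla f(X^\star)\rangle\ge0\text{ for all }X\in C\right\}.
\]
\end{prob}

\section{Fixed point algorithm}\label{sec:3}
The method of \cite[Algorithm 1]{IN} for Problem \ref{prob:1} can be written as follows.

\begin{algo}\label{algo:1}
Take $(W_0,H_0)\in C$ and $(\alpha_n),(\beta_n)\subset[0,1]$. For $n=0,1,\ldots$:
\begin{enumerate}
\item Choose $\mu_n>0$ with $\mu_n\|W_n^\top W_n\|_\F\le2$, and set
\begin{align*}
T_n(H)&:=\left[H-\mu_nW_n^\top(W_nH-V)\right]_+,\\
H_{n+1}&:=\alpha_nH_n+(1-\alpha_n)T_n(H_n).
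\end{align*}
\item Choose $\lambda_n>0$ with $\lambda_n\|H_{n+1}^\top H_{n+1}\|_\F\le2$, and set
\begin{align*}
S_n(W)&:=\left[W-\lambda_n(WH_{n+1}-V)H_{n+1}^\top\right]_+,\\
W_{n+1}&:=\beta_nW_n+(1-\beta_n)S_n(W_n).
\end{align*}
\end{enumerate}
\end{algo}

When $W_n=O$, the formulation in \cite{IN} chooses no step size and sets $T_n(H_n):=H_n$. The formula above gives the same value for every $\mu_n$, so we take $\mu_n:=1$ in that case. Likewise, we take $\lambda_n:=1$ when $H_{n+1}=O$. By construction, $X_n:=(W_n,H_n)\in C$ for all $n$.

The hypotheses of \cite[Theorem 3.1]{IN} are the next two assumptions.

\begin{assum}\label{assum:fix}
For some $m_0$, the mappings $T_n$ $(n\ge m_0)$ have a common fixed point, and so do the mappings $S_n$ $(n\ge m_0)$.
\end{assum}

\begin{assum}\label{assum:par}
The parameters satisfy
\begin{align*}
\text{\rm(C1)}\quad
&0<\liminf_{n\to\infty}\alpha_n\le\limsup_{n\to\infty}\alpha_n<1,\quad
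0<\liminf_{n\to\infty}\beta_n\le\limsup_{n\to\infty}\beta_n<1,\\
\text{\rm(C2)}\quad
&\liminf_{n\to\infty}\mu_n>0,\quad\liminf_{n\to\infty}\lambda_n>0.
\end{align*}
\end{assum}

We obtain the same conclusion from the second assumption alone.

\begin{thm}\label{thm:1}
If Assumption \ref{assum:par} holds, then $\mathrm{VI}(C,\nabla f)$ contains every accumulation point of the sequence $(X_n)$ of Algorithm \ref{algo:1}.
\end{thm}

The existence of an accumulation point, which is deduced in \cite{IN} from Assumption \ref{assum:fix}, also survives. Indeed, $\|W_n^\top W_n\|_\F\le2/\mu_n$ and $\|H_{n+1}^\top H_{n+1}\|_\F\le2/\lambda_n$, so (C2) already forces $(X_n)$ to be bounded. The proof below does not use this fact.

The closest general results are those of Bonettini, Prato, and Rebegoldi \cite[Theorem 1]{bon2015} for block gradient projection with a line search, and of Xu and Yin \cite[Theorem 2.3]{xu2014} for block proximal gradient steps. In both, a decrease estimate is followed by a proof that neighboring iterates have the same limit. A convergent subsequence of step sizes is also extracted, in order to pass to the limit in the subproblem defining each step. The step sizes are therefore confined to a compact subset of $(0,\infty)$; see \cite[Algorithm 2]{bon2015} and \cite[Assumption 2 and Remark 2.1]{xu2014}.

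The theorem in \cite{IN}, however, allows $\mu_n\to\infty$ (subsection \ref{subsec:4.1}). The usual decrease estimate controls only $\|H_{n+1}-H_n\|_\F^2/\mu_n$, so that route would need a further argument to relate $(W_n,H_{n+1})$ to $(W_n,H_n)$. Estimating both partial gradients at $X_n$ removes this difficulty, along with the comparison of limits and the extraction of step sizes.

\subsection{Proof of Theorem \ref{thm:1}}\label{subsec:3.1}
Both steps of Algorithm \ref{algo:1} are covered by the following lemma.

\begin{lem}\label{lem:1}
Let $g(Y):=\frac12\|AY-B\|_\F^2$ for given matrices $A$ and $B$. Let $\alpha\in[0,1]$, and let $\mu>0$ satisfy $\mu\|A^\top A\|_\F\le2$. Given $Z\ge O$, put
\[
Z':=\alpha Z+(1-\alpha)\left[Z-\mu\nabla g(Z)\right]_+ .
\]
Then there is a matrix $U\ge O$ such that, for both $Y=Z$ and $Y=Z'$,
\begin{align}\label{key}
\alpha(1-\alpha)\left(U\bullet Y+\mu\|\nabla g(Y)-U\|_\F^2\right)\le g(Z)-g(Z').
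\end{align}
\end{lem}

{\em Proof:}
Let $P:=[Z-\mu\nabla g(Z)]_+$. By \eqref{parts}, we have $Z-\mu\nabla g(Z)=P-\mu U$ with $U\ge O$ and $U\bullet P=0$. Put $E:=\nabla g(Z)-U$ and $t:=1-\alpha$. Then $\mu E=Z-P$, so that
\[
Z'=Z-t\mu E\quad\text{and}\quad\mu\,U\bullet E=U\bullet Z\ge0.
\]
The eigenvalues of $\mu A^\top A$ lie in $[0,2]$, so expanding the square gives
\begin{align*}
g(Z)-g(Z')
&=t\mu\,(U+E)\bullet E-\tfrac12t^2\mu^2\|AE\|_\F^2\\
&\ge t\,U\bullet Z+(t-t^2)\,\mu\|E\|_\F^2 .
\end{align*}
Since $t\ge t-t^2=\alpha(1-\alpha)$, this proves \eqref{key} for $Y=Z$. Next,
\[
U\bullet Z'=\alpha\,U\bullet Z,\qquad
\nabla g(Z')-U=(I-t\mu A^\top A)E,
\]
and the symmetric matrix $I-t\mu A^\top A$ has its eigenvalues in $[-1,1]$. Hence neither term on the left of \eqref{key} is larger at $Y=Z'$ than at $Y=Z$.
$\Box$

\medskip
{\em Proof of Theorem \ref{thm:1}:}
By Assumption \ref{assum:par}, there are $c>0$ and $n_0$ such that $\alpha_n(1-\alpha_n)\min\{1,\mu_n\}\ge c$ and $\beta_n(1-\beta_n)\min\{1,\lambda_n\}\ge c$ for all $n\ge n_0$. For $n>n_0$, consider the two steps
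\[
(W_{n-1},H_n)\;\longrightarrow\;X_n=(W_n,H_n)\;\longrightarrow\;(W_n,H_{n+1}).
\]
Apply Lemma \ref{lem:1} at the end of the first step ($A=H_n^\top$, $B=V^\top$, $Y=Z'=W_n^\top$) and at the start of the second ($A=W_n$, $B=V$, $Y=Z=H_n$). Let $U_n\in C$ be the pair of matrices $U$ so obtained, with the first one transposed. Adding the two inequalities gives
\begin{align}\label{tele}
c\left(\langle U_n,X_n\rangle+\|\nabla f(X_n)-U_n\|^2\right)
\le f(W_{n-1},H_n)-f(W_n,H_{n+1}).
\end{align}
The right side telescopes, and $f\ge0$. The two nonnegative terms on the left are therefore summable, and so they tend to $0$.

Now let $X_{n_i}\to X^\star$. Then $X^\star\in C$ and $U_{n_i}\to\nabla f(X^\star)$. It follows that $\nabla f(X^\star)\in C$ and $\langle\nabla f(X^\star),X^\star\rangle=0$. Thus, for every $X\in C$,
\[
\langle X-X^\star,\nabla f(X^\star)\rangle=\langle X,\nabla f(X^\star)\rangle\ge0.\qquad\Box
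\]

\section{Examples}\label{sec:4}
The two runs below can be analyzed by hand. They illustrate the hypotheses and are not part of the proof. Let $M=N=2$, $R=1$, and $V=\mathrm{diag}(v,0)$ with $v\in\{0,1\}$. Take $W_0=(2,0)^\top$, $H_0=(2,0)$, $\alpha_n=\beta_n=1/2$, $\mu_n=\|W_n\|_\F^{-2}$, and $\lambda_n=\|H_{n+1}\|_\F^{-2}$.

By induction, $W_n=(w_n,0)^\top$ and $H_n=(h_n,0)$ with $w_n,h_n>0$. The mappings $T_n$ and $S_n$ are constant, with values $(v/w_n,0)$ and $(v/h_{n+1},0)^\top$, and
\[
h_{n+1}=\frac12\left(h_n+\frac{v}{w_n}\right),\qquad
w_{n+1}=\frac12\left(w_n+\frac{v}{h_{n+1}}\right).
\]
Each of these updates halves $wh-v$, which is initially positive. Hence $(w_n)$ and $(h_n)$ decrease strictly. In particular, $\mu_n,\lambda_n\ge1/4$, and Assumption \ref{assum:par} holds.

\subsection{Case where $v=0$}\label{subsec:4.1}
Every $T_n$ and $S_n$ fixes $O$, so Assumption \ref{assum:fix} holds as well. Here $w_n=2^{1-n}$ and $\mu_n=4^{n-1}\to\infty$. A proof of \cite[Theorem 3.1]{IN} at full strength must therefore handle unbounded step sizes.

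\subsection{Case where $v=1$}
The only fixed point of $T_n$ is $(1/w_n,0)$, and these points are all distinct. Assumption \ref{assum:fix} thus fails, although Theorem \ref{thm:1} applies. So Theorem \ref{thm:1} is strictly more general than \cite[Theorem 3.1]{IN}.

\section{Conclusion and future work}\label{sec:5}
The convergence theorem of Iiduka and Nishino follows from the single inequality \eqref{tele}, with no assumption on common fixed points. Summing \eqref{tele} also gives a rate: for every $k\ge1$,
\[
\min_{n_0<n\le n_0+k}\left(\langle U_n,X_n\rangle+\|\nabla f(X_n)-U_n\|^2\right)
\le\frac{f(W_{n_0},H_{n_0+1})}{ck}.
\]

For the largest step sizes permitted by Algorithm \ref{algo:1}, condition (C2) is equivalent to boundedness of the iterates. It would be of interest to know whether this choice satisfies (C2) from every initial point, a question that we have not addressed.

\end{document}
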